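\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,norelsize,linesnumbered]{algorithm2e}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\boldsymbol{1}}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{AI Error Correctors That Do No Harm:\\ Existence and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An AI error corrector accepts or rejects the decisions of a given classifier. Existing correctors guarantee in advance how many errors they reject, but not how many correct decisions they keep, and they can make the classifier less accurate. We ask whether a corrector can learn from data and still be no worse than random abstention, on both counts, for every distribution. If the errors are treated as one group, any corrector can be given this guarantee at an additive cost of order $n^{-1/2}$. If the guarantee must survive a change of class frequencies, the answer depends on whether the class-conditional feature distributions are linearly independent. When they are dependent, no amount of data yields any gain, even if errors and correct decisions are perfectly separated. When they are independent, the optimal acceptance rate can be approached. On every instance where a fixed gain is available, the guarantee costs $\Theta(\delta^{-2})$ examples, where $\delta$ is the Hellinger distance to linear dependence. The constants depend neither on the distributions nor on the dimension.
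\end{abstract}

\section{Introduction}

Classifiers built from data make mistakes, and retraining a large model after each one is rarely affordable. A cheaper remedy is to attach a small device, an AI error corrector, which detects suspect decisions \cite{gorban}. The system can then abstain on them \cite{chow}.

Tyukin et al.~\cite{tyukin} construct such correctors by thresholding a one-dimensional projection of the classifier's features. They bound the probability of rejecting an error and the probability of accepting a correct decision. Only the rejection bound is available \emph{a priori}. The acceptance bound is read off the sample and may be vacuous, so the accepted decisions may be less accurate than the original ones. Harm caused by abstention has also been documented for subgroups of the data \cite{jones}.

There is a second difficulty. The two probabilities are chosen in \cite{tyukin} partly for their robustness to class imbalance. With three or more classes, however, the errors carrying a given predicted label are a mixture of several true classes. The probability of rejecting an error then changes with the class frequencies.

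Other distribution-free methods leave these difficulties open. Neyman--Pearson classification \cite{scott,tong} and conformal prediction \cite{vovk} hold one kind of mistake at a prescribed level, but do not promise to match chance on the other. Rava and Gang \cite{rava} control two selective error rates with high probability by allowing indecisions. Exact comparisons with chance are known for a \emph{single} risk. Bousquet et al.~\cite{bousquet} make the expected error of any learner non-increasing in the sample size. Bleakley and Ramdas \cite{bleakley} beat chance in balanced accuracy with one example per class, and show that with such data no rule does so for every unknown class prior.

This paper asks for a corrector that is at least as good as random abstention on every group of decisions, for every distribution and every sample size, and that also learns. We call such a corrector \emph{harmless}. We prove the following.
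\begin{enumerate}
\item If the errors form one group, as in \cite{tyukin}, any corrector can be made harmless at a cost that vanishes uniformly over distributions.
\item If the errors are grouped by true class, a harmless corrector can learn exactly when the feature distributions of the groups are linearly independent. The number of examples required is determined, up to constants, by their distance from dependence.
\end{enumerate}
In particular, before a harmless corrector can act against two kinds of error, it must be able to tell them apart from each other.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm, $\|x\|_1=\sum_i|x_i|$, and $e_1,\dots,e_k$ for the standard basis of $\Real^k$. The indicator of $A$ is $\one_A$, and $t_+=\max\{t,0\}$. All sets and functions are measurable. For a probability law $P$ we put $Ph=\int h\,dP$.

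If $P,Q$ have densities $p,q$ with respect to a measure $\mu$, their Hellinger distance is $H(P,Q)=\|\sqrt p-\sqrt q\|_{L^2(\mu)}\le\sqrt2$. We use three standard facts.
\begin{itemize}
\item If $0\le h\le1$ then $|Ph-Qh|\le H(P,Q)$. The square $H^2$ is subadditive over product measures, and $H$ does not increase when one map is applied to both laws.
\item (Hoeffding) An average of $n$ independent $[0,1]$-valued variables exceeds its mean by $t$ or more with probability at most $e^{-2nt^2}$. The same holds for the lower tail.
\item (Wald) If $\xi_1,\xi_2,\dots$ are bounded i.i.d.\ vectors and $\tau\le n$ is a stopping time, then $M=\sum_{r\le\tau}(\xi_r-\E\xi_1)$ satisfies $\E M=0$ and $\E\|M\|^2\le n\,\E\|\xi_1\|^2$.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

As in \cite{tyukin}, we are given a classifier $F$ with labels $\ell_1,\dots,\ell_q$, a feature map $\Phi$, and an i.i.d.\ labelled sample that was not used to choose them. The feature space $\mathcal X$ is $\Real^d$ or a finite set. One corrector is built for each predicted label, so we fix $j$ and consider only inputs $u$ with $F(u)=\ell_j$.

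These inputs are divided into $k\ge2$ groups, and $P_i$ denotes the law of $\Phi(u)$ in group $i$. Group $1$ consists of the correct decisions. There are two natural ways to group the errors.
\begin{itemize}
\item In the \emph{pooled} setting, $k=2$ and group $2$ contains all errors. This is the setting of \cite{tyukin}.
\item In the \emph{class-wise} setting, groups $2,\dots,k$ are the true classes that $F$ mistakes for $\ell_j$. These laws do not change with the class frequencies.
\end{itemize}
We call $\bP=(P_1,\dots,P_k)$ an \emph{instance}. We condition on the group sizes, so the data are independent samples from the $P_i$.

A \emph{rule} is a function $\phi:\mathcal X\to[0,1]$. It accepts a decision with features $z$ with probability $\phi(z)$. A \emph{procedure} is a possibly randomised map from the data to a rule. Its performance is
\[
a_i=a_i(\bP)=\E\,P_i\phi,\qquad i=1,\dots,k,
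\]
the probability that a new decision from group $i$ is accepted. In the pooled setting, $a_1$ and $1-a_2$ are the two probabilities bounded in \cite{tyukin}.

Fix a rejection level $\Delta\in[1/2,1)$ and put $\alpha=1-\Delta$. We require $a_i\le\alpha$ for $i\ge2$. If all the $P_i$ coincide then so do the $a_i$. The best possible \emph{a priori} acceptance guarantee is therefore $a_1\ge\alpha$. We call a procedure \emph{harmless} if
\begin{equation}\label{eq:harmless}
a_1\ge\alpha\ge\max_{i\ge2}a_i\quad\text{for every instance},
\end{equation}
and \emph{weakly harmless} if $a_1\ge\max_{i\ge2}a_i$ for every instance.

If the groups occur in deployment with frequencies $\omega_i$, the accuracy of the accepted decisions is $\omega_1a_1/\sum_i\omega_ia_i$. Weak harmlessness says exactly that this is never below the original accuracy $\omega_1$, whatever the frequencies.

The threshold corrector of \cite{tyukin} is not weakly harmless, even if its projector is the population Fisher discriminant. Let $P_2$ be uniform on $[0,1]$, and let $P_1$ put mass $1-t$ at $-1$ and mass $t$ at $2/t$. Correct decisions have the larger mean, so the corrector accepts large values, and $a_1=t$ is arbitrarily small.

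The \emph{coin} $\phi\equiv\alpha$ is harmless but useless. With knowledge of $\bP$ one could instead approach the acceptance rate
\[
\upsilon^*(\bP)=\sup\{P_1\phi:\ 0\le\phi\le1,\ P_i\phi\le\alpha\ \text{for } i\ge2\}.
\]

\begin{prob}[Harmless correction of AI errors]\label{prob:main}
Determine the instances $\bP$ on which a harmless procedure can approach $\upsilon^*(\bP)$, and the number of examples it needs to do so.
\end{prob}

\section{Main Results}\label{sec:main}

Theorem~\ref{thm:pooled} treats the pooled setting. Theorems~\ref{thm:lower} and~\ref{thm:upper} solve Problem~\ref{prob:main} for every $k$.

Several ingredients have precedents. The first step of Algorithm~\ref{alg:pooled} is the smoothed conformal predictor \cite{vovk} for a binary score. Choosing between a rule and its opposite appears in \cite{bousquet}. The continuation argument in Theorem~\ref{thm:lower} goes back to Lehmann's work on unbiased tests \cite{lehmann}; McCormack \cite{mccormack} gives an algebraic theory of such tests. A product of two independent determinants is used by Kong \cite{kong} to estimate a squared determinant without bias. Lemma~\ref{lem:probe} is an analogue, for probability laws, of Rump's theorem on the componentwise distance of a matrix to singularity \cite{rump}. The proofs below do not depend on these works.

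\subsection{Theory}

Let $k=2$, and let $A\subset\mathcal X$ be the acceptance region of any corrector built from a separate part of the data.

\begin{algorithm}
\caption{Harmless corrector, pooled errors}\label{alg:pooled}
\small
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A set $A$, $n\ge1$ examples from $P_1$ and $2n$ from $P_2$.}
Let $R$ be the number of the first $n$ errors that lie in $A$. Put
\[
\psi(z)=\begin{cases}
\min\{1,\ \alpha(n+1)/(R+1)\},&z\in A,\\
(\alpha(n+1)-R)_+/(n+1-R),&z\notin A.
\end{cases}
\]

Form $n$ pairs $(X,X')\sim P_1\times P_2$ from the other examples. For each pair draw a Bernoulli variable with mean $(1+\one_A(X)-\one_A(X'))/2$.

Apply to these variables the randomised binomial test, of size exactly $\alpha$, of mean $1/2$ against a larger mean.

\Output{$\psi$ if the test is significant, and $\frac{\alpha}{1-\alpha}(1-\psi)$ otherwise.}
\end{algorithm}

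\begin{thm}\label{thm:pooled}
For every $A$ and every instance, Algorithm~\ref{alg:pooled} has $a_2=\alpha$ and $a_1\ge\alpha$, with strict inequality if $P_1(A)\ne P_2(A)$. Moreover,
\[
a_1\ge P_1(A)-\frac1\alpha\Big((P_2(A)-\alpha)_++\frac4{\sqrt n}\Big).
\]
\end{thm}

{\it Proof of Theorem~\ref{thm:pooled}.}
Take $n+1$ errors, of which $r$ lie in $A$. Treat each in turn as the new example, and compute $\psi$ from the others. The $n+1$ values of $\psi$ add up to
\[
\min\{r,\alpha(n+1)\}+(\alpha(n+1)-r)_+=\alpha(n+1).
\]
By exchangeability, $\E P_2\psi=\alpha$. The value of $\psi$ on $A$ is at least $\alpha$, with equality only if $R=n$. Its value off $A$ is at most $\alpha$, with equality only if $R=0$. Hence
\[
\E\psi(z)=\alpha+c\,(\one_A(z)-P_2(A))\quad\text{for some }c\in(0,1].
\]

Put $x=P_1(A)-P_2(A)$. The Bernoulli variables have mean $(1+x)/2$. The probability $\pi(x)$ that the test is significant is strictly increasing, and $\pi(0)=\alpha$. The test is independent of $\psi$, and the second output equals $\alpha-\frac{\alpha}{1-\alpha}(\psi-\alpha)$. Therefore
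\begin{equation}\label{eq:pooled}
a_2=\alpha,\qquad a_1=\alpha+c\,x\,\frac{\pi(x)-\alpha}{1-\alpha}.
\end{equation}
Since $\pi(x)-\alpha$ has the sign of $x$, the first claim follows.

Let $\beta=\sqrt{2\ln(1/\alpha)}\le1/\alpha$. By Hoeffding's inequality, the test that requires at least $(n+\beta\sqrt n)/2$ successes has size at most $\alpha$, so our test is at least as powerful. A second application gives $1-\pi(x)\le\exp(-(x\sqrt n-\beta)_+^2/2)$. Thus $x(1-\pi(x))\le(\beta+1)/\sqrt n$, and \eqref{eq:pooled} yields
\[
a_1\ge\E P_1\psi-\frac{2(\beta+1)}{\sqrt n}\ge\E P_1\psi-\frac3{\alpha\sqrt n}.
\]
Finally, let $V=(R+1)/(n+1)$. On $A$ we have $\psi\ge1-(V-\alpha)_+/\alpha$, and $\E(V-P_2(A))^2\le1/n$. Hence
\[
\E P_1\psi\ge P_1(A)-\alpha^{-1}\big((P_2(A)-\alpha)_++n^{-1/2}\big),
\]
which completes the proof. $\square$

\medskip
Suppose that $A$ comes from the corrector of \cite{tyukin}, with an independently chosen projector and a threshold set from $n$ errors. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} gives $P_2(A)>\alpha+t$ with probability at most $2e^{-2nt^2}$. So harmlessness costs $O(n^{-1/2})$ in expected acceptance, uniformly over all distributions.

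No such uniform statement holds for $k\ge3$. The governing quantity is
\[
\delta(\bP)=\inf\Big\{\max_iH(P_i,P_i'):\ P_1',\dots,P_k'\text{ dependent}\Big\},
\]
where the $P_i'$ are probability laws and dependence means linear dependence as measures. We have $\delta(\bP)>0$ if and only if the $P_i$ are linearly independent. Indeed, in that case there are bounded $h_l$ with $P_ih_l=\one_{i=l}$, and this matrix stays invertible under small perturbations of the laws.

\begin{thm}\label{thm:lower}
Consider a procedure that uses at most $N$ examples in total, and any instance $\bP$. If the procedure is weakly harmless, then
\[
a_1-a_i\le2\,\delta(\bP)\sqrt{N+1},\qquad i=2,\dots,k.
\]
If it is harmless, then $a_1\le\alpha+\delta(\bP)\sqrt{N+1}$. In particular, on a linearly dependent instance all groups are accepted with the same probability, whatever the value of $N$.
\end{thm}

{\it Proof of Theorem~\ref{thm:lower}.}
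Suppose first that $\bP$ is linearly dependent. The coefficients of a linear relation between probability laws sum to zero. The convex hull $\mathcal K$ of $P_1,\dots,P_k$ is therefore a convex body in an affine space of dimension $r\le k-2$. We work in coordinates on this space.

Each $a_i(\bP')$ is the integral of a fixed bounded function against a product of copies of $P_1',\dots,P_k'$. It is thus a polynomial in $\bP'\in\mathcal K^k$.

Consider those $\bP'\in\mathcal K^k$ for which $P_1'$ lies in the interior of the convex hull of $P_2',\dots,P_k'$. Since $k-1\ge r+1$, they contain a non-empty open set. For such an instance, $P_1'=\sum_{i\ge2}\omega_iP_i'$ with strictly positive weights that sum to one. The same random rule is applied to every group, so $a_1=\sum_{i\ge2}\omega_ia_i$. Together with $a_1\ge a_i$, this forces $a_1=a_i$ for all $i$.

The polynomials $a_1-a_i$ thus vanish on an open set, and hence on all of $\mathcal K^k$. In particular they vanish at $\bP$. For a harmless procedure the common value of the $a_i$ is $\alpha$, by \eqref{eq:harmless}.

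Now let $\bP$ be arbitrary and $\bP'$ dependent. The data and the new example make up at most $N+1$ independent observations. Hence
\[
|a_i(\bP)-a_i(\bP')|\le\sqrt{N+1}\,\max_lH(P_l,P_l').
\]
Taking the infimum over $\bP'$ proves both bounds. $\square$

\medskip
The proof also applies if the group sizes are random, with a law that does not depend on $\bP$, and harmlessness is required only on average over them.

By Theorem~\ref{thm:lower}, the mean effect of a harmless procedure must vanish exactly on dependent instances. A determinant has this property. Rescaling and then truncating an empirical determinant would destroy it, so we use stopped sums, which only multiply each expected row by a positive number.

Let $f:\mathcal X\to\Real^k$ be bounded, let $w_1,\dots,w_k>0$, and let $b\ge\max_iw_i\sup\|f\|$. A \emph{stopped matrix} $W$ is formed as follows. For each $i$, add up the vectors $w_if(X)$ over fresh examples $X\sim P_i$. Stop when the sum has norm greater than $n$ or has $n$ terms, and let $\tau_i\in[1,n]$ be the number of terms. Row $i$ of $W$ is this sum divided by $n+b$. We write $W[i,z]$ for $W$ with row $i$ replaced by $w_if(z)/(n+b)$.

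All these rows have norm at most one. By Hadamard's inequality, the determinants lie in $[-1,1]$. Put $L=\lceil\log_2(1/\alpha)\rceil\ge1$, $\sigma_1=1$, and $\sigma_i=-1$ for $i\ge2$.

\begin{algorithm}
\caption{Harmless corrector, $k$ groups}\label{alg:general}
\small
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A candidate rule $\psi$, a margin $t>0$, parameters $f,w,b$, and $(L+2)n$ examples from each group.}
From $n$ examples per group form empirical laws $\hat P_i$. Put $I=1$ if $\sigma_i(\hat P_i\psi-\alpha)\ge t$ for all $i$, and $I=0$ otherwise.

From the other examples form independent stopped matrices $W_0,\dots,W_L$. For each $l$ draw a sign $\pm1$ with mean $\det W_l$.

Put $S=1$ if all $L+1$ signs agree, and $S=-1/(2^L-1)$ otherwise.

Put $\eta=\min\{1,\ kn\alpha^{-1}e^{-2nt^2}\}$ and
\[
\begin{split}
\phi_1(z)&=\alpha+IS\,(\psi(z)-\alpha),\\
\phi_2(z)&=\alpha+\frac\alpha k\det W_0\sum_{l=1}^k\sigma_l\det W_1[l,z].
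\end{split}
\]

\Output{$\phi_1$ with probability $1-\eta$, and $\phi_2$ otherwise.}
\end{algorithm}

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg:general} is harmless for all inputs chosen independently of its examples. For each $\varepsilon\in(0,1)$ there is a constant $C=C(k,\alpha,\varepsilon)$ with the following properties.
\begin{enumerate}
\item Let $\bP$ be linearly independent and $N\ge C\delta(\bP)^{-2}$. There is a harmless procedure, which may depend on $\bP$ and uses $N$ examples per group, with
\begin{equation}\label{eq:goal}
a_1(\bP)\ge\upsilon^*(\bP)-\varepsilon.
\end{equation}
\item Let $|\mathcal X|=m<\infty$. For each $N$, a single harmless procedure with $N$ examples per group satisfies \eqref{eq:goal} for all $\bP$ with $N\ge Cm\,\delta(\bP)^{-2}$.
\end{enumerate}
Finally, on $\Real^d$ there is a single sequence of harmless procedures, with $N=1,2,\dots$ examples per group, for which $a_1(\bP)\to\upsilon^*(\bP)$ on every linearly independent instance.
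\end{thm}

{\it Proof of Theorem~\ref{thm:upper}.}
Both outputs take values in $[0,1]$, because $1/(2^L-1)\le\alpha/(1-\alpha)$ and $\alpha\le1/2$.

Fix any instance. By Wald's identity, row $i$ of $\E W$ is
\begin{equation}\label{eq:wald}
\frac{\E\tau_i}{n+b}\,w_iP_if.
\end{equation}
The rows are independent and the determinant is multilinear. So $y=\det\E W$ equals $\E\det W$, and the signs are independent with mean $y$. They agree with probability $2^{-L}\sum_{r\text{ even}}\binom{L+1}{r}y^r$, which gives
\[
\E S=\frac1{2^L-1}\sum_{r\ge2,\ r\text{ even}}\binom{L+1}{r}y^r\in[0,y^2].
\]

Next let $z\sim P_i$ be a new example. Then $\E\det W_1[l,z]$ is the determinant of $\E W$ with row $l$ replaced by $w_lP_if/(n+b)$. By \eqref{eq:wald}, this vector is a multiple of row $i$. The determinant is therefore zero for $l\ne i$, and $y/\E\tau_i$ for $l=i$. Since $I$ is independent of $S$, and $W_0$ of $W_1$,
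\begin{equation}\label{eq:balance}
\begin{split}
\sigma_i(a_i-\alpha)={}&(1-\eta)\,\E I\;\E S\;\sigma_i(P_i\psi-\alpha)\\
&+\frac{\eta\alpha y^2}{k\,\E\tau_i}.
\end{split}
\end{equation}
The first term can be negative only if $\eta<1$ and $\sigma_i(P_i\psi-\alpha)<0$. In that case $\E I\le e^{-2nt^2}$ by Hoeffding's inequality, so the term is at least $-e^{-2nt^2}y^2$. The second term is then at least $\eta\alpha y^2/(kn)=e^{-2nt^2}y^2$. Thus \eqref{eq:balance} is non-negative for every $i$, and the algorithm is harmless.

It remains to choose $f$ and $w$ so that $y$ is close to one. This is the purpose of the next lemma.

\begin{lem}\label{lem:probe}
Let $\delta=\delta(\bP)>0$ and $B=200k^{5/2}$. There are $f:\mathcal X\to\Real^k$ and $w_1,\dots,w_k>0$ such that, for all $i$,
\[
w_iP_if=e_i,\quad w_i^2P_i\|f\|^2\le\frac{B^2}{\delta^2},\quad w_i\sup\|f\|\le\frac B{\delta^2}.
\]
\end{lem}

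{\it Proof of Lemma~\ref{lem:probe}.}
For a probability vector $w\in\Real^k$, a bounded function $h$ and $x\in\Real^k$, define
\[
\begin{split}
|h|_w&=\delta\Big(\sum_iw_i^2P_ih^2\Big)^{1/2}+\delta^2\sup|h|,\\
\|x\|_w&=\inf\{|h|_w:\ P_ih=x_i\text{ for all }i\}.
\end{split}
\]
By linear independence the infimum is finite. It is at least $\delta^2\max_i|x_i|$, so it defines a norm on $\Real^k$. It is continuous in $w$, since $|h|_{w'}\le(1+\|w-w'\|/\delta)|h|_w$.

Consider the map sending $w$ to the probability vector proportional to $(\|e_1\|_w,\dots,\|e_k\|_w)$. By Brouwer's theorem it has a fixed point. This is a strictly positive $w$ with
\[
\|e_l\|_w=\lambda w_l,\qquad l=1,\dots,k,
\]
for some $\lambda>0$. We claim that
\begin{equation}\label{eq:claim}
\kappa:=k(k+1)/\lambda\ge1/108.
\end{equation}
Given \eqref{eq:claim}, we have $\lambda<200k^2$. We may then choose $h_l$ with $P_ih_l=\one_{i=l}$ and $|h_l|_w\le200k^2w_l$. The function $f=(h_l/w_l)_{l\le k}$ has the three required properties.

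To prove \eqref{eq:claim}, take a supporting functional of $\|\cdot\|_w$ at each $e_l$. This is a vector $v^l$ with $v^l_l=\lambda w_l$ and $|(v^l,x)|\le\|x\|_w$ for all $x$. Let $v=\sum_lc_lv^l$, where the $c_l$ are independent and uniform on $[-1,1]$. Conditioning on all coefficients except $c_i$ shows that $|v_i|<\lambda w_i/(k+1)$ with probability at most $1/(k+1)$. Hence some choice of coefficients gives
\[
|v_i|\ge\frac{\lambda w_i}{k+1}\ \text{ for all }i,\qquad
\Big|\sum_iv_iP_ih\Big|\le k|h|_w\ \text{ for all }h.
\]
In particular $\|v\|_1\ge\lambda/(k+1)$.

Put $u=v/\|v\|_1$ and $\mu=\sum_iP_i$. Let $p_i=dP_i/d\mu$, chosen so that $\sum_ip_i=1$ everywhere. With $g=\sum_iu_ip_i$ and $s=\sum_iu_i^2p_i>0$, the last inequalities give
\begin{equation}\label{eq:near}
\Big|\int gh\,d\mu\Big|\le\kappa\Big[\delta\Big(\int sh^2d\mu\Big)^{1/2}+\delta^2\sup|h|\Big]
\end{equation}
for every bounded $h$.

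Suppose that $\kappa<1/108$. We construct a dependent instance at distance less than $\delta$ from $\bP$.

Taking $h=1$ in \eqref{eq:near} gives $|\sum_iu_i|<1/2$. So the positive coordinates of $u$ have total modulus at least $1/4$, and so do the negative ones. Let $U_i\ge1/4$ be the total modulus of the coordinates that have the same sign as $u_i$.

Now take $h=g/(s+|g|)$ and put $J=\int gh\,d\mu$. Then $|h|\le1$, $gh\ge0$ and $\int sh^2d\mu\le J$. By \eqref{eq:near},
\[
J\le\kappa\delta\sqrt J+\kappa\delta^2\le J/2+(\kappa^2/2+\kappa)\delta^2,
\]
so $J\le3\kappa\delta^2<\delta^2/36$. Define the non-negative functions
\[
\tilde p_i=p_i(1-u_ih)+\frac{gh}{U_i}\,\one_{u_ih<0}.
\]
They are linearly dependent, because
\[
\sum_iu_i\tilde p_i=g-hs-h|g|=0.
\]
Since $|\sqrt{1-x}-1|\le|x|$ for $|x|\le1$, we also have
\[
|\sqrt{\tilde p_i}-\sqrt{p_i}|\le\sqrt{p_i}\,|u_ih|+2\sqrt{gh}.
\]
The right side has $L^2(\mu)$ norm at most $3\sqrt J<1$. Thus $\tilde p_i$ has positive integral. Normalising it to a density moves $\sqrt{\tilde p_i}$ by at most another $3\sqrt J$, and preserves linear dependence. The resulting instance is within $6\sqrt J<\delta$ of $\bP$. This contradiction proves \eqref{eq:claim}. $\square$

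\medskip
{\it Proof of Theorem~\ref{thm:upper} continued.}
Consider part 1. If $\upsilon^*\le\alpha+\varepsilon$, use the coin. Otherwise take a rule that is feasible for $\upsilon^*$ and within $\varepsilon/4$ of optimal, and multiply it by $1-\varepsilon/4$. With $t=\alpha\varepsilon/8$, the resulting rule $\psi$ satisfies
\[
P_1\psi\ge\upsilon^*-\varepsilon/2,\qquad\sigma_i(P_i\psi-\alpha)\ge2t\ \text{ for all }i.
\]
Hence $I=0$ with probability at most $ke^{-2nt^2}$.

Take $f,w$ from Lemma~\ref{lem:probe} and $b=B/\delta^2$. Put $\theta=B^2/(n\delta^2)$ and assume $\theta\le1$; note that $b\le n\theta$. The stopped sum in row $i$ is $\tau_ie_i+M$, where $\E\|M\|^2\le n^2\theta$ by Wald's bound. Either $\tau_i=n$ or this sum has norm greater than $n$. In both cases $\tau_i\ge n-\|M\|$, so $\E\tau_i\ge n(1-\sqrt\theta)$.

By \eqref{eq:wald}, $\E W$ is diagonal, with entries between $(1-\sqrt\theta)/(1+\theta)\ge1-2\sqrt\theta$ and $1$. Thus $y\ge1-2k\sqrt\theta$, and each sign is negative with probability at most $k\sqrt\theta$. The algorithm therefore returns $\psi$ itself, except with probability at most
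\[
\eta+ke^{-2nt^2}+(L+1)k\sqrt\theta.
\]
Since $\delta^2\le2$, this is at most $\varepsilon/2$ once $n\delta^2$ exceeds a constant depending only on $k,\alpha,\varepsilon$. Part 1 follows, with a constant that we call $C_1\ge1$.

For part 2, let $n'\ge1$ be the largest integer with $n'+n''\le N$, where $n''=\lceil km(n'+1)\varepsilon^{-3}\rceil$. Form the empirical instance $\hat\bP$ from $n''$ examples per group. On $n'$ further examples per group, run the procedure of part 1 designed for $\hat\bP$. Use the coin if $n'$ does not exist or $n'\delta(\hat\bP)^2<C_1$. The procedure is harmless conditionally on $\hat\bP$, and hence harmless.

From $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$ we get $\E H^2(\hat P_i,P_i)\le m/n''$. By Markov's inequality, with probability at least $1-\varepsilon$,
\[
\sum_iH^2(\hat P_i,P_i)\le\varepsilon^2/(n'+1).
\]
For large enough $C$, the assumption on $N$ gives $n'\ge4C_1\delta(\bP)^{-2}$. On the event above we then have three facts.
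\begin{itemize}
\item $\delta(\hat\bP)\ge\delta(\bP)/2$, so part 1 applies to $\hat\bP$.
\item The value of $a_1$ for the second stage differs by at most $\varepsilon$ between $\bP$ and $\hat\bP$.
\item $\upsilon^*(\hat\bP)\ge\upsilon^*(\bP)-\varepsilon-\varepsilon/\alpha$, since a rule feasible for $\bP$ becomes feasible for $\hat\bP$ when multiplied by $\alpha/(\alpha+\varepsilon)$.
\end{itemize}
Altogether $a_1(\bP)\ge\upsilon^*(\bP)-(4+1/\alpha)\varepsilon$. Rescaling $\varepsilon$ proves part 2.

For the last claim, take nested finite partitions $\Pi_1,\Pi_2,\dots$ that generate the Borel sets of $\Real^d$. Let $\bP^r$ be the instance induced by $\bP$ on the cells of $\Pi_r$. Every bounded function is the limit in $L^1(\sum_iP_i)$ of its averages over these cells.

Apply this to functions with $P_ih_l=\one_{i=l}$. It follows that $\bP^r$ is linearly independent for large $r$. Apply it to a nearly optimal rule and rescale as above. It follows that $\upsilon^*(\bP^r)\to\upsilon^*(\bP)$. Also, $\delta(\bP^r)$ is non-decreasing in $r$, because merging cells preserves dependence and does not increase $H$.

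Now use part 2 on $\Pi_{r_N}$ with accuracy $\varepsilon_N$. Let $r_N\to\infty$ and $\varepsilon_N\to0$ so slowly that $C(k,\alpha,\varepsilon_N)|\Pi_{r_N}|/N\to0$. Then $\liminf a_1\ge\upsilon^*(\bP)$. Conversely $a_1\le\upsilon^*(\bP)$ for every harmless procedure, because the rule $\E\phi$ is feasible. $\square$

\subsection{Discussion}

\subsubsection{Tightness of the bounds}
Suppose that $\upsilon^*(\bP)\ge\alpha+2\varepsilon$. By Theorem~\ref{thm:lower}, reaching \eqref{eq:goal} takes at least $\varepsilon^2\delta^{-2}-1$ examples. By Theorem~\ref{thm:upper}, $C\delta^{-2}$ per group are enough. Both bounds allow the designer to know $\bP$. So $\delta^{-2}$ is the cost of the guarantee itself, apart from the cost of finding a good rule.

For $k=2$ we have $\upsilon^*-\alpha\le H(P_1,P_2)\le2\delta$. A small $\delta$ then means that there is little to gain, which explains the uniform bound of Theorem~\ref{thm:pooled}. For $k\ge3$ this link is lost. We have not optimised the dependence of $C$ on $k,\alpha,\varepsilon$, and the constants obtained for Algorithm~\ref{alg:general} are large.

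\subsubsection{Why validation is not enough}
Both algorithms sometimes reverse the candidate rule. One might prefer to validate a region $A$ and to fall back on the coin if validation fails. This cannot work, even for $k=2$.

Suppose that every output has the form $c+c'\one_A$ with $c'\ge0$, so that $a_1-a_2=(P_1(A)-P_2(A))\,\E c'$. Weak harmlessness forces this to vanish whenever $P_1(A)\le P_2(A)$. Given a pair with $P_1(A)>P_2(A)$, let both laws range over the segment joining them. Then $a_1-a_2$ is a polynomial on a square that vanishes on a triangle. It vanishes identically, so the procedure never gains anything.

\subsubsection{Very small samples}
In the pooled setting three examples already allow a strict gain. For $X\sim P_1$ and $X',X''\sim P_2$, take
\[
\phi(z)=\alpha+\alpha\big(\one_A(X)-\one_A(X')\big)\big(\one_A(z)-\one_A(X'')\big).
\]
Then $a_2=\alpha$ and $a_1=\alpha+\alpha(P_1(A)-P_2(A))^2$. Following \cite{bleakley}, draw $A$ from a fully supported distribution on a countable generating algebra. The gain is then positive whenever $P_1\ne P_2$.

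\subsubsection{Scope of the guarantee}
The probabilities in \eqref{eq:harmless} average over the training sample and the procedure's randomness. An individual fitted rule can still be harmful. Also, Theorem~\ref{thm:lower} concerns the exact guarantee. If a violation of $e^{-2nt^2}$ is tolerated, one can return $\psi$ when $I=1$ and the coin otherwise, and linear independence plays no role.

\section{Example: two similar kinds of error}\label{sec:example}

Consider three classes and one real feature. For correct decisions the feature is uniform on $[2,3]$. For the two kinds of error it lies in $[0,1]$, with densities $1\pm s\,\mathrm{sgn}(z-1/2)$, where $0\le s\le1$. A threshold separates all errors from all correct decisions, so $\upsilon^*=1$. Let $\Delta=0.9$.

\subsection{Pooled errors}
Take $A=[2,3]$ and $n=9$ in Algorithm~\ref{alg:pooled}. Then $R=0$, so $\psi=1$ on $A$. All nine Bernoulli variables equal one, and the test is significant because $2^{-9}<\alpha$. For every $s$, this harmless procedure accepts every correct decision and uses $27$ examples.

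\subsection{Class-wise errors}
Here $s/3\le\delta\le s$. For the upper bound, replace both error laws by the uniform law on $[0,1]$.

For the lower bound, let $s>0$, and suppose that $\sum_iu_iP_i'=0$ with $\|u\|_1=1$ and $\max_iH(P_i,P_i')\le r$. Then $\sum_iu_i=0$, and $|\sum_iu_iP_i(E)|\le r$ for every set $E$. The set $[2,3]$ gives $|u_2+u_3|=|u_1|\le r$. The two halves of $[0,1]$ give $s|u_2-u_3|\le2r$. Hence
\[
1=|u_1|+\max\{|u_2+u_3|,|u_2-u_3|\}\le3r/s.
\]

A harmless procedure therefore needs $\Theta(s^{-2})$ examples to accept even half of the correct decisions. Take $s=10^{-3}$ and $N=3540$, the size of the whole corrector training set in \cite{tyukin}. Theorem~\ref{thm:lower} gives $a_1<0.16$. For $s=0$ it gives $a_1=0.1$ at every sample size. The separation between errors and correct decisions is the same in all these cases. Only the resemblance between the two kinds of error has changed.

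\section{Conclusion}\label{sec:conclusion}

We have determined when an AI error corrector can learn while guaranteeing, in advance and for every distribution, that it is no worse than random abstention. With pooled errors, any corrector can be given this guarantee at a cost of order $n^{-1/2}$. If the guarantee must hold for all class frequencies, learning is possible precisely when the class-conditional feature laws are linearly independent. Its cost in examples is then the inverse square of their Hellinger distance to dependence, up to constants. The best dependence of these constants on the number of classes and on the target accuracy remains open.

\end{document}
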